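\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\BD}{\mathsf{BD}}
\newcommand{\Luk}{\text{\rm\L}}
\newcommand{\LN}{\Luk(\neg)}
\newcommand{\f}{\varphi}
\newcommand{\p}{\psi}
\newcommand{\sn}{{\sim}}
\newcommand{\leqt}{\leq_t}
\newcommand{\four}{\mathbf{4}}
\newcommand{\Ual}{\mathbf{U}}
\newcommand{\seq}{\Rightarrow}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}
\title{A short completeness proof for belief based on inconsistent information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short completeness proof}
\institute{}
\maketitle

\begin{abstract}
B\'ilkov\'a, Frittella, Majer and Nazari introduced a two-layer logic of probabilistic belief, with Belnap-Dunn logic for events and \L ukasiewicz logic with a second negation for beliefs. We give a short proof of its completeness for statements about belief that follow from finitely many such statements and Belnap-Dunn sequents. The states of the countermodel and their masses are read off one maximal chain of events. The only result used without proof is the finite strong completeness of ordinary \L ukasiewicz logic, which the earlier proofs also use. Premises that are Belnap-Dunn formulas need a rule linking them to the modality, and we supply one for each of the two semantics.
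\end{abstract}

%%%%%%%%%%%%%%%%%%
\section{Introduction}
A source of information may give evidence both for and against a statement, or give neither. Belnap-Dunn logic $\BD$ \cite{Belnap77,Dunn76} keeps the two kinds of evidence apart, and the non-standard probabilities of Klein, Majer and Rafiee Rad \cite{KMR} measure each of them. To reason about such probabilities, B\'ilkov\'a, Frittella, Majer and Nazari \cite{BFMN} defined a logic $(\BD,M,\LN)$ in the two-layer tradition of \cite{FHM,HGE}. Its lower layer describes events in $\BD$. Its upper layer $\LN$ is \L ukasiewicz logic $\Luk$ with a negation that exchanges positive and negative support. A belief modality, governed by principles $M$, connects the two. Their main result is finite strong completeness, first for abstract frames validating $M$ \cite[Corollary~1]{BFMN}, and then for the intended frames, in which belief comes from a mass function.

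The \emph{original proof} has three stages. First, $\LN$ is shown complete, using negation normal forms and a transformation of derivations that eliminates one of its rules \cite[Lemmas~1 and~2]{BFMN}. Second, two general theorems of Cintula and Noguera \cite{CN} combine this with the completeness of $\BD$ and yield an abstract frame. Third, the representation theorem \cite[Theorem~4]{KMR} turns that frame into a mass function. This theorem is itself proved by a recursion over the sets of literals in a canonical model, together with disjunctive normal forms.

\emph{Later work} keeps these ingredients. Completeness for an expansion by the Baaz operator is obtained in \cite[Lemma~4.16 and Theorem~4.24]{BFKMN}, again from the completeness of both layers. The representation theorem is reproved there through irredundant normal forms and Zhou's work on distributive lattices \cite{Zhou}. The most direct related argument we know is \cite[Theorem~3]{BFKM}. It treats a companion logic without the upper negation, and refers to \cite{KMR} for the existence of a classical measure.

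Our proof builds the mass function at once. The following example shows how.

\begin{example}[Reading a source off a chain]\label{ex:chain}
A report gives the events $q\wedge\neg q$, $q$ and $q\vee\neg q$ the probabilities $0.3$, $0.7$ and $0.9$. These events form a maximal chain among the events expressible with $q$, and their probabilities cut $[0,1]$ into pieces of lengths $0.3$, $0.4$, $0.2$ and $0.1$. Take the pieces as states in which $q$ is, respectively, both true and false, only true, only false, and neither. The resulting source reproduces the report. It also gives $\neg q$, which is off the chain, the probability $0.5$ that inclusion-exclusion demands.
\end{example}

One telescoping sum shows that this works for every finite lattice of events (Lemma~\ref{lem:chain}). The chain supplies the states as well as their masses, so we need neither the completeness of $\BD$, nor its canonical model, nor the theorems of \cite{CN} and \cite{KMR}. On the upper layer, a direct induction on formulas replaces the normal forms and the transformation of derivations (Lemma~\ref{lem:upper}). The two lemmas give completeness for both classes of frames together (Theorem~\ref{thm:main}), for finitely many premises that are upper formulas or sequents. Subsection~\ref{ssec:formulas} adds lower formulas as premises. We quote a single result, Fact~\ref{fact:luk}, which involves neither the second negation nor probability and underlies the earlier proofs too.

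Several of the devices are borrowed. Treating modal atoms as propositional variables is the method of H\'ajek, Godo and Esteva \cite{HGE,Hajek}, and restricting the modal axioms to finitely many instances is standard \cite{CN,BFKM}. The auxiliary premises in Lemma~\ref{lem:upper}, and the reading of negated formulas as variables, come from \cite{BFMN}. The statement of Lemma~\ref{lem:chain} belongs to the classical theory of valuations on distributive lattices \cite{Rota}; see Paris \cite{Paris} for a logical version. Taking increments along a maximal chain is familiar from Edmonds' greedy algorithm \cite{Edmonds}. Our contribution is the shorter proof that these devices allow.

%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
We recall the algebras and calculi of \cite{BFMN}, and then prove the one property of probabilities that we need.

\subsection{\L ukasiewicz logic and pairs of truth values}\label{ssec:alg}
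The logic $\Luk$ has the connectives $\to$ and $\sn$, the rule of modus ponens, and the axioms
\begin{align*}
&\alpha\to(\beta\to\alpha), && (\alpha\to\beta)\to((\beta\to\gamma)\to(\alpha\to\gamma)),\\
&(\sn\beta\to\sn\alpha)\to(\alpha\to\beta), && ((\alpha\to\beta)\to\beta)\to((\beta\to\alpha)\to\alpha).
\end{align*}
A \emph{real valuation} is a map $e$ from formulas to $[0,1]$ with $e(\sn\alpha)=1-e(\alpha)$ and $e(\alpha\to\beta)=\min\{1,1-e(\alpha)+e(\beta)\}$. The following is classical; see \cite[Chapter~4]{CDM} or \cite[Section~3.2]{Hajek}.

\begin{fact}\label{fact:luk}
For finite $\Delta$, we have $\Delta\vdash_\Luk\alpha$ iff every real valuation sending all of $\Delta$ to $1$ sends $\alpha$ to $1$.
\end{fact}

Beliefs take values in the algebra $[0,1]_\Luk\times[0,1]^{op}_\Luk$ expanded by $\neg$, which we call $\Ual$. Its elements are the pairs $a=(a_1,a_2)\in[0,1]^2$, its designated value is $(1,0)$, and its operations are
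\begin{gather*}
\sn a=(1-a_1,1-a_2),\qquad \neg a=(a_2,a_1),\\
a\to b=(\min\{1,1-a_1+b_1\},\ \max\{0,b_2-a_2\}).
\end{gather*}
Write $a\leqt b$ if $a_1\leq b_1$ and $b_2\leq a_2$. This is equivalent to $a\to b=(1,0)$. For values and formulas alike, $a\oplus b$ abbreviates $\sn a\to b$, and $a\ominus b$ abbreviates $\sn(a\to b)$. If $c\leqt a$, then $a\to c=(1-a_1+c_1,\,c_2-a_2)$, and so
\begin{equation}\label{eq:trunc}
(a\ominus c)\oplus b=(a\to c)\to b=(\min\{1,a_1+b_1-c_1\},\ \max\{0,a_2+b_2-c_2\}).
\end{equation}

Events take values in the Belnap-Dunn square $\four=\{0,1\}^2$. It carries the negation $\neg$, and the meet $\wedge$ and join $\vee$ of the order $\leqt$. Its elements are named $\mathsf t=(1,0)$, $\mathsf f=(0,1)$, $\mathsf b=(1,1)$ and $\mathsf n=(0,0)$.

\subsection{Belnap-Dunn logic}\label{ssec:BD}
\emph{Lower formulas} $\f,\p,\chi$ are built from propositional variables with $\wedge,\vee,\neg$. The calculus for $\BD$ in \cite{BFMN} derives sequents, which we write as $\f\seq\p$. Its axioms and rules are
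\begin{gather*}
\f\wedge\p\seq\f,\qquad \f\wedge\p\seq\p,\qquad \f\seq\f\vee\p,\qquad \p\seq\f\vee\p,\\
\f\seq\neg\neg\f,\qquad \neg\neg\f\seq\f,\qquad \f\wedge(\p\vee\chi)\seq(\f\wedge\p)\vee(\f\wedge\chi),\\[1mm]
\frac{\f\seq\p\quad\p\seq\chi}{\f\seq\chi}\qquad
\frac{\f\seq\p\quad\f\seq\chi}{\f\seq\p\wedge\chi}\qquad
\frac{\f\seq\chi\quad\p\seq\chi}{\f\vee\p\seq\chi}\qquad
\frac{\f\seq\p}{\neg\p\seq\neg\f}.
\end{gather*}
These are the laws of a distributive lattice with an order-reversing involution. In particular they are sound in $\four$ when $\seq$ is read as $\leqt$.

Fix a set $\Psi$ of sequents and a finite nonempty set $V$ of variables. For formulas over $V$, put $[\f]\leq[\p]$ if $\f\seq\p$ is derivable from $\Psi$, and identify formulas related in both directions. The classes form a distributive lattice $D(\Psi,V)$. On it $\neg$ is an order-reversing involution, and hence exchanges meets and joins. Every element is therefore a join of meets of the classes $[q]$ and $[\neg q]$ with $q\in V$, so $D(\Psi,V)$ is finite.

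\subsection{Non-standard probabilities}
A real function $p$ on a lattice is \emph{modular} if $p(x\vee y)+p(x\wedge y)=p(x)+p(y)$ for all $x,y$. A non-standard probability \cite{KMR} is a monotone modular map from a lattice of events to $[0,1]$. Below, a \emph{lattice homomorphism} is a map preserving $\wedge$ and $\vee$; it may be constant.

\begin{lemma}\label{lem:chain}
Let $D$ be a finite distributive lattice. Every monotone modular map $p:D\to[0,1]$ is a convex combination of lattice homomorphisms $D\to\{0,1\}$.
\end{lemma}
\begin{proof}
Take a maximal chain $c_0<\dots<c_k$ in $D$, so that $c_0$ is the least element and $c_k$ the greatest. For $1\leq i\leq k$, consider the map $x\mapsto(x\wedge c_i)\vee c_{i-1}$. By distributivity it is a lattice homomorphism. Its values lie between $c_{i-1}$ and $c_i$, so by maximality each value is $c_{i-1}$ or $c_i$. Let $h_i(x)$ be $0$ or $1$ accordingly, and put $m_i=p(c_i)-p(c_{i-1})\geq0$. Modularity, applied to $x\wedge c_i$ and $c_{i-1}$, gives
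\[
p(x\wedge c_i)-p(x\wedge c_{i-1})=p\bigl((x\wedge c_i)\vee c_{i-1}\bigr)-p(c_{i-1})=m_ih_i(x).
\]
Summing over $i$ yields $p(x)=p(c_0)+\sum_{i=1}^k m_ih_i(x)$. Add the constant map $1$ with weight $p(c_0)$ and the constant map $0$ with weight $1-p(c_k)$. The weights then sum to $1$. \qed
\end{proof}

%%%%%%%%%%%%%%%%%%
\section{The two-layer logic}
Lemma~\ref{lem:chain} and Fact~\ref{fact:luk} produce single numbers, while $\four$ and $\Ual$ consist of pairs. On both layers we obtain the second coordinate by evaluating the negation.

\subsection{The upper layer}
The logic $\LN$ has the connectives $\to,\sn,\neg$, over an arbitrary set of atoms. It extends $\Luk$ by the rule $\beta\,/\,\sn\neg\beta$ and the axioms
\begin{equation}\tag{N}\label{ax:N}
\neg\neg\beta\leftrightarrow\beta,\qquad
\neg\sn\beta\leftrightarrow\sn\neg\beta,\qquad
(\sn\neg\beta\to\sn\neg\gamma)\leftrightarrow\sn\neg(\beta\to\gamma).
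\end{equation}
An axiom written with $\leftrightarrow$ stands for the two implications. A \emph{$\Ual$-valuation} is a homomorphism from formulas to $\Ual$. We reprove \cite[Lemma~2]{BFMN}.

\begin{lemma}\label{lem:upper}
For finite $\Gamma$, we have $\Gamma\vdash_{\LN}\alpha$ iff every $\Ual$-valuation sending all of $\Gamma$ to $(1,0)$ sends $\alpha$ to $(1,0)$.
\end{lemma}
\begin{proof}
For soundness, use the coordinates $(a_1,1-a_2)$ on $\Ual$. In them, $\to$ and $\sn$ are the \L ukasiewicz operations in each coordinate, the designated value is $(1,1)$, and $\sn\neg$ swaps the coordinates. This verifies the axioms of $\Luk$, both rules, and the third axiom in \eqref{ax:N}. The first two are immediate from the definition of $\neg$.

Now suppose $\Gamma\nvdash_{\LN}\alpha$, and let $S$ be the set of subformulas of $\Gamma\cup\{\alpha\}$. Let $\Delta$ consist of $\gamma$ and $\sn\neg\gamma$ for $\gamma\in\Gamma$, and of the instances of \eqref{ax:N} with $\beta,\gamma\in S$. Read all formulas as formulas of $\Luk$, whose variables are the atoms and the formulas of the form $\neg\beta$. The set $\Delta$ is finite and its members are derivable from $\Gamma$ in $\LN$, so $\Delta\nvdash_\Luk\alpha$. By Fact~\ref{fact:luk}, some real valuation $e$ sends $\Delta$ to $1$ and has $e(\alpha)<1$. For $\beta,\gamma\in S$, the axioms \eqref{ax:N} give
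\begin{gather*}
e(\neg\neg\beta)=e(\beta),\qquad e(\neg\sn\beta)=1-e(\neg\beta),\\
e(\neg(\beta\to\gamma))=\max\{0,e(\neg\gamma)-e(\neg\beta)\}.
\end{gather*}
These equations say that $w(\beta)=(e(\beta),e(\neg\beta))$ commutes with $\neg$, $\sn$ and $\to$ on $S$. So the $\Ual$-valuation that agrees with $w$ on atoms agrees with it on $S$. Finally $w(\alpha)\neq(1,0)$, whereas $w(\gamma)=(1,0)$ for $\gamma\in\Gamma$, since $e(\gamma)=e(\sn\neg\gamma)=1$. \qed
\end{proof}

\subsection{Logic of probabilistic belief}
\emph{Upper formulas} are the formulas of $\LN$ whose atoms are the expressions $B\f$, with $\f$ a lower formula. The modal part $M$ consists of two axioms and a rule:
\begin{gather}
B(\f\vee\p)\leftrightarrow(B\f\ominus B(\f\wedge\p))\oplus B\p,\tag{M1}\label{M1}\\
B\neg\f\leftrightarrow\neg B\f,\tag{M2}\label{M2}\\
\f\seq\p\ \ /\ \ B\f\to B\p.\tag{M3}\label{M3}
\end{gather}
For a set $\Psi$ of sequents and a set $\Gamma$ of upper formulas, $\Psi,\Gamma\vdash\alpha$ means that $\alpha$ is derivable from them by the axioms and rules of $\BD$, $M$ and $\LN$.

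A ($\four$-based, $\Ual$-measured) \emph{frame} is a nonempty set $W$ of states with a map $\mu:\four^W\to\Ual$. A \emph{model} on it assigns to each state $s$ a homomorphism $u_s$ from lower formulas to $\four$. It determines a $\Ual$-valuation by $\|B\f\|=\mu\bigl((u_s(\f))_{s\in W}\bigr)$. An upper formula $\alpha$ \emph{holds} in the model if $\|\alpha\|=(1,0)$, and a sequent $\f\seq\p$ holds if $u_s(\f)\leqt u_s(\p)$ for all $s$. A frame \emph{validates $M$} if, in every model on it, \eqref{M1} and \eqref{M2} hold and the conclusion of \eqref{M3} holds whenever its premise does.

A \emph{source frame} is given by a mass function $m:W\to[0,1]$ of total mass $1$, with
\[
\mu(x)=\sum_{s\in W}m(s)\,x_s\qquad\text{(a sum of vectors in $\mathbb R^2$).}
\]
The coordinates of $\|B\f\|$ are then the positive and negative probabilities of $\f$. The intended frames of \cite{BFMN} take a weighted average of several sources. Averaging the mass functions shows that these are exactly the source frames.

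\begin{theorem}[Finite strong completeness]\label{thm:main}
Let $\Psi$ be a finite set of sequents and $\Gamma\cup\{\alpha\}$ a finite set of upper formulas. The following are equivalent:
\begin{enumerate}
\item[(i)] $\Psi,\Gamma\vdash\alpha$;
\item[(ii)] $\alpha$ holds in every model of $\Psi,\Gamma$ on a frame validating $M$;
\item[(iii)] $\alpha$ holds in every model of $\Psi,\Gamma$ on a source frame;
\item[(iv)] $\alpha$ holds in every model of $\Psi,\Gamma$ on a finite source frame.
\end{enumerate}
\end{theorem}
\begin{proof}
The soundness of the two layers shows that (i) implies (ii). In a source frame, $\mu$ preserves $\leqt$ and commutes with $\neg$. It also satisfies $\mu(x\vee y)=\mu(x)+\mu(y)-\mu(x\wedge y)$, because $x\vee y=x+y-(x\wedge y)$ in $\four\subseteq\mathbb R^2$. By \eqref{eq:trunc} the frame validates $M$, so (ii) implies (iii). Clearly (iii) implies (iv). We now assume $\Psi,\Gamma\nvdash\alpha$ and refute (iv).

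\smallskip\noindent\emph{A valuation.}
Let $V$ be the set of variables in $\Psi,\Gamma,\alpha$, and let $D=D(\Psi,V)$. Choose a finite set $R$ of formulas over $V$ that represents every element of $D$ and contains each $\f$ for which $B\f$ occurs in $\Gamma$ or $\alpha$. Put
\[
R'=R\cup\{\neg\f,\ \f\wedge\p,\ \f\vee\p\mid\f,\p\in R\}.
\]
Let $\Theta$ consist of $\Gamma$, the instances of \eqref{M1} and \eqref{M2} with $\f,\p\in R$, and the formulas $B\f\to B\p$ with $\f,\p\in R'$ and $[\f]\leq[\p]$. The set $\Theta$ is finite and its members are derivable from $\Psi,\Gamma$, so $\Theta\nvdash_{\LN}\alpha$. Lemma~\ref{lem:upper} gives a $\Ual$-valuation $v$ that sends $\Theta$ to $(1,0)$ and has $v(\alpha)\neq(1,0)$.

\smallskip\noindent\emph{A probability.}
By the last group of formulas in $\Theta$, the assignment $[\f]\mapsto v(B\f)$, for $\f\in R'$, is a well-defined monotone map from $D$ to $(\Ual,\leqt)$. Let $p:D\to[0,1]$ be its first coordinate. Then $p$ is monotone, and by \eqref{M2} the second coordinate is $x\mapsto p(\neg x)$. By \eqref{eq:trunc}, the two coordinates of \eqref{M1} give, for all $x,y\in D$,
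\begin{align*}
p(x\vee y)&\leq p(x)+p(y)-p(x\wedge y),\\
p(\neg x\wedge\neg y)&\geq p(\neg x)+p(\neg y)-p(\neg x\vee\neg y).
\end{align*}
Substituting $\neg x,\neg y$ for $x,y$ in the second inequality gives the reverse of the first. Thus $p$ is modular.

\smallskip\noindent\emph{A source.}
By Lemma~\ref{lem:chain}, $p$ is a finite convex combination $\sum_i m_ih_i$ of lattice homomorphisms $h_i:D\to\{0,1\}$. Take the indices $i$ as states, with masses $m_i$, and for $\f$ over $V$ put
\[
u_i(\f)=(h_i[\f],\,h_i[\neg\f])\in\four.
\]
Since $\neg$ is an involution of $D$ exchanging meets and joins, $u_i$ preserves $\wedge,\vee,\neg$. Extend it by giving the other variables arbitrary values. Each sequent $\f\seq\p$ in $\Psi$ holds, because $[\f]\leq[\p]$ and $[\neg\p]\leq[\neg\f]$. For $\f\in R$,
\[
\|B\f\|=\sum_i m_i\,u_i(\f)=(p[\f],\,p[\neg\f])=v(B\f).
\]
Hence $\|\cdot\|$ agrees with $v$ on $\Gamma\cup\{\alpha\}$. So $\Gamma$ holds in this model and $\alpha$ does not. \qed
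\end{proof}

\begin{remark}
In \cite{BFMN}, axiom \eqref{M1} is read directly as inclusion-exclusion. The reading is correct, but both coordinates are needed to justify it, since $\oplus$ truncates. For example, the values $p(x)=p(y)=p(x\vee y)=1$ and $p(x\wedge y)=0$ satisfy the equation given by the first coordinate.
\end{remark}

\subsection{Lower formulas as premises}\label{ssec:formulas}
The general framework of \cite{BFMN} also admits a lower formula as a premise. Such a formula \emph{holds} if its value is $\mathsf t$ or $\mathsf b$ at every state. Since \eqref{M3} applies to sequents, one has to say how these premises enter a derivation. They cannot be ignored: $q,\neg q,r,\neg r$ force $q$ and $r$ to be $\mathsf b$ everywhere, so they entail the non-theorem $Bq\to Br$ on every frame. Finitely many lower formulas hold iff their conjunction does, so it suffices to treat a single premise $\theta$. We write $\beta\vee\gamma$ for $(\beta\to\gamma)\to\gamma$, which defines the join in $(\Ual,\leqt)$.

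\begin{corollary}
Let $\Psi,\Gamma,\alpha$ be as in Theorem~\ref{thm:main}, and let $\theta$ be a lower formula.
\begin{enumerate}
\item[(a)] $\theta,\Psi,\Gamma$ entail $\alpha$ on frames validating $M$ iff\/ $\Psi\cup\{\neg\theta\seq\theta\},\Gamma\vdash\alpha$.
\item[(b)] $\theta,\Psi,\Gamma$ entail $\alpha$ on source frames iff\/ $\Psi,\Gamma\cup\{B\theta\vee\sn\neg B\theta\}\vdash\alpha$.
\end{enumerate}
\end{corollary}
\begin{proof}
We use the symmetry $\sn\neg$, as in \cite[Lemma~1]{BFKM}. It is an automorphism of $\Ual$ fixing $(1,0)$, and it restricts to the automorphism of $\four$ that exchanges $\mathsf b$ and $\mathsf n$.

(a) The sequent $\neg\theta\seq\theta$ holds iff $\theta$ is nowhere $\mathsf f$. So it holds whenever $\theta$ does, which gives the direction from right to left. If there is no derivation, take a countermodel on a frame $(W,\mu)$ from Theorem~\ref{thm:main}. Let $\tau$ be the involutive automorphism of $\four^W$ that applies $\sn\neg$ at the states where $\theta$ is $\mathsf n$. It matches the models on $(W,\mu)$ with those on $(W,\mu\circ\tau)$, and the same sequents and upper formulas hold in matched models. So $(W,\mu\circ\tau)$ validates $M$, and it carries a countermodel in which $\theta$ holds.

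(b) The formula $B\theta\vee\sn\neg B\theta$ holds iff $\|B\theta\|_1=1$ or $\|B\theta\|_2=0$. So on source frames it holds whenever $\theta$ does, which gives the direction from right to left. If there is no derivation, take a countermodel on a source frame from Theorem~\ref{thm:main}. Applying $\sn\neg$ at all states changes every upper value $a$ to $\sn\neg a$ and gives another countermodel. We may therefore assume $\|B\theta\|_1=1$. Deleting the states of mass $0$ leaves a countermodel in which $\theta$ holds. \qed
\end{proof}

Thus the rule $\theta\,/\,\neg\theta\seq\theta$ supplies the link for frames validating $M$, and the rule $\theta\,/\,B\theta\vee\sn\neg B\theta$ supplies it for source frames. For these premises the two semantics differ: a frame with $\mu$ constantly $(\frac12,\frac12)$ validates $M$ but refutes the second rule.

Lower \emph{conclusions} concern $\BD$ alone, provided the premises have a model. Indeed, a $\four$-valuation that satisfies the lower premises and refutes the conclusion can be added to that model as a state on which $\mu$ does not depend.

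%%%%%%%%%%%%%%%%%%
\section{Conclusion and further directions}
We have derived the finite strong completeness of $(\BD,M,\LN)$ from that of \L ukasiewicz logic by two elementary constructions. Pairing the value of a formula with the value of its negation gives the two-dimensional valuations of both layers. The steps of a maximal chain give the states and masses of a source.

Lemma~\ref{lem:chain} does not mention negation, so it is available for other lower logics whose events in finitely many variables form a finite distributive lattice. It does depend on modularity. It therefore does not apply to belief functions, or to the logic of monotone belief in \cite{BFMN}. We have not addressed the axiomatization of the bilattice \L ukasiewicz logic proposed there.

\end{document}
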